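\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{fact}{Fact}
\newtheorem{exmp}{Example}
\newtheorem{defn}{Definition}

\newcommand{\ALC}{\ensuremath{\mathcal{ALC}}}
\newcommand{\ALCI}{\ensuremath{\mathcal{ALCI}}}
\newcommand{\SHIF}{\ensuremath{\mathcal{SHIF}}}
\newcommand{\ELIb}{\ensuremath{\mathcal{ELI}_\bot}}
\newcommand{\ELIUb}{\ensuremath{\mathcal{ELIU}_\bot}}
\newcommand{\Omc}{\mathcal{O}}
\newcommand{\Dmc}{\mathcal{D}}
\newcommand{\Hmc}{\mathcal{H}}
\newcommand{\Imc}{\mathcal{I}}
\newcommand{\Jmc}{\mathcal{J}}
\newcommand{\Lmc}{\mathcal{L}}
\newcommand{\Qmc}{\mathcal{Q}}
\newcommand{\Pmc}{\mathcal{P}}
\newcommand{\Rmc}{\mathcal{R}}
\newcommand{\Bmf}{\mathfrak{B}}
\newcommand{\Kmf}{\mathfrak{K}}
\newcommand{\app}{\mathsf{app}^{\uparrow}}
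\newcommand{\Horn}{\mathrm{Horn}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\tp}{\mathsf{tp}}
\newcommand{\tow}{\mathsf{tow}}
\newcommand{\cons}{\mathsf{cons}}
\newcommand{\Det}{\mathsf{Det}}
\newcommand{\Eq}{\mathsf{Eq}}
\newcommand{\PTime}{\textnormal{\textsc{PTime}}}
\newcommand{\Tower}{\textnormal{\textsc{Tower}}}
\newcommand{\TwoExp}{\textnormal{\textsc{2ExpTime}}}

\title{How to Strengthen Ontologies:\\
Finite Horn Bases and Approximation from Above}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An ontology-mediated query can be approximated from above by
intersecting its answers under all Horn ontologies, possibly with
auxiliary symbols, that entail the given ontology. Haga, Lutz,
Sabellek, and Wolter left open whether this approximation is decidable
for the description logic \ALCI{} with target language \ELIb. We prove
that every relational, equality-free first-order ontology has a
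computable finite \emph{Horn basis}: finitely many sets of
tuple-generating dependencies that entail it and that, for unions of
conjunctive queries, can replace all Horn theories that entail it. For
\ALCI, the basis can be written in \ELIb, so no first-order Horn
language gives a tighter approximation. For \ALC, \ALCI, \SHIF, and the
relational, equality-free guarded negation fragment, evaluating the Horn
approximation is \PTime-complete in data complexity and \Tower-complete
in combined complexity. \Tower-hardness holds for a single \ALC{}
inclusion, an atomic query, and a database with one fact.
\end{abstract}

\section{Introduction}

Querying data under an ontology written in an expressive description
logic (DL) is \textsc{coNP}-hard in data complexity \cite{Schaerf}.
Systems such as PAGOdA \cite{Pagoda} therefore enclose the answers
between two sets that are cheaper to compute. A Horn ontology that
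follows from the given ontology $\Omc$ yields a subset of the answers,
and a Horn ontology that entails $\Omc$ yields a superset. One would like
to know how tight these bounds can be made, and whether the tightest ones
are still tractable.

Haga, Lutz, Sabellek, and Wolter \cite{HLSW} made these questions precise
for ontology-mediated queries (OMQs). Their \emph{ontology strengthening
approximation} returns the tuples that are answers under all ontologies
in a target language that entail $\Omc$. For target \ELIb{} and $\Omc$ in
the negation-free DL \ELIUb, they proved \PTime{} data complexity and
\TwoExp-completeness. The reason is that each strengthening entails one
of finitely many that are obtained by selecting disjuncts. They also
showed that this fails for \ALC, where there can be infinitely many
weakest strengthenings, and that normalizing the ontology first changes
the approximation. Decidability and complexity for \ALCI{} were left
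open.\footnote{The problem is posed in Section~8 of \cite{HLSW}. The
sentence there says `relaxing', but it concludes the discussion of
strengthening.}

We solve this problem, and we do so for all Horn target languages that
contain \ELIb{} at once. Throughout, queries are unions of conjunctive
queries (UCQs) and, as in \cite{HLSW}, a strengthening may use symbols
that do not occur in $\Omc$. Section~\ref{sect:def} introduces the central
notion. A \emph{Horn basis} of $\Omc$ is a finite set of Horn
strengthenings such that, for every first-order Horn theory $\Hmc$ that
entails $\Omc$, one member returns no more answers than $\Hmc$. The member
depends neither on the query nor on the database.

In Section~\ref{sect:tgd}, we show that every first-order ontology without
equality, constants, and function symbols has a computable Horn basis
that consists of sets of tuple-generating dependencies (TGDs). If the
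ontology is in the guarded negation fragment (GNFO), the TGDs are
frontier-guarded. The construction also covers \SHIF, which adds to
\ALCI{} the role hierarchies, transitive roles, and functional roles
mentioned as future work in \cite{HLSW}. In both cases, the tightest Horn
approximation has \PTime{} data complexity, although it is defined by
quantifying over infinitely many theories from an undecidable logic.

In Section~\ref{sect:eli}, we show that \ALCI-ontologies have Horn bases in
\ELIb. Thus \ELIb, unrestricted TGDs, and full first-order Horn logic
define the same approximation from above. Approximation from below
behaves very differently: there, TGDs improve on DLs, and unrestricted
TGDs recover the exact answers \cite{HLSW}.

In Section~\ref{sect:lower}, we prove that the non-elementary size of our
bases is unavoidable. The combined complexity is \Tower-complete, already
for \ALC{} and atomic queries, where exact evaluation is in
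\textsc{ExpTime}. Moreover, there are \ALC-ontologies whose smallest
\ELIb-strengthening consistent with a given fact has non-elementary size.

\medskip\noindent
{\bf Related work.} Horn strengthenings originate in propositional
knowledge compilation \cite{SK}; see \cite{delVal} for first-order
clauses. Horn weakenings of DL ontologies are studied in \cite{HLMW} and
exact Horn rewritings in \cite{KCG}. Jung et al.\ \cite{JPWZ} describe Horn
DLs by games played on sets of elements. They also observe that an
\ALC-ontology can be equivalent to a first-order Horn sentence without
being expressible in Horn-\ALC. Our upper bounds use three classical
ideas: the composition of types in products \cite{FV}, the analysis of
Horn sentences through reduced powers and finite algebras of types
\cite{Galvin}, and arc consistency rules with one symbol for each set of
values \cite{FederVardi}. The closest relative of our lower bound is
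L\"uck's non-elementary bound for modal team logic \cite{Lueck}, which
also enforces large models level by level. That logic has splitting
disjunction and pointwise negation. Neither is available to us, so we
give a different construction.

\section{Preliminaries}

{\bf Ontologies.} Relation symbols have positive arity, the unary ones
being \emph{concept names} and the binary ones \emph{role names}. An
interpretation $\Imc$ is a first-order structure with domain
$\Delta^\Imc\neq\emptyset$. We regard $\top(x)$ as an atom that is always
true. An \emph{FO-ontology} is a finite set of first-order sentences
without equality, constants, and function symbols. It is a
\emph{GNFO-ontology} if its sentences are built from atoms by $\wedge$,
$\vee$, $\exists$, and $\alpha\wedge\neg\psi$, where the atom $\alpha$
contains all free variables of $\psi$ \cite{BCS}.

A \emph{role} $R$ is a role name $r$ or its inverse $r^-$.
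\ALCI-concepts are built from concept names, $\top$, and $\bot$ by
$\neg$, $\sqcap$, and $\exists R$, with $\sqcup$, $\to$,
$\leftrightarrow$, and $\forall R$ as abbreviations. \ALC{} disallows
inverses and \ELIb{} disallows negation. Ontologies in these DLs are
finite sets of concept inclusions (CIs) $C\sqsubseteq D$, with the usual
semantics. A \SHIF-ontology extends an \ALCI-ontology with role
inclusions, transitivity statements, and functionality statements for
roles without transitive subroles. A \emph{Horn-\SHIF-ontology} extends an
\ELIb-ontology in the same way.

\smallskip\noindent
{\bf Horn Theories.} A \emph{Horn sentence} is built by $\wedge$,
$\forall$, and $\exists$ from implications
$\alpha_1\wedge\dots\wedge\alpha_n\to\alpha$ between atoms, where
$n\geq0$ and $\alpha$ may be $\bot$. Here we do admit equality and function
symbols. A \emph{Horn theory} is a possibly infinite set of Horn
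sentences. A \emph{TGD} is the universal closure of
$\beta\to\exists\bar z\,\beta'$ or $\beta\to\bot$, with $\beta,\beta'$
conjunctions of relational atoms. It is \emph{frontier-guarded} if one atom
of $\beta$ contains all free variables of the head. Up to equivalence,
TGD-, \ELIb-, and Horn-\SHIF-ontologies are Horn theories.

\smallskip\noindent
{\bf Ontology-Mediated Queries.} A \emph{database} $\Dmc$ is a finite set
of facts, whose constants are interpreted as themselves. A conjunctive
query (CQ) is an existentially quantified conjunction of relational atoms,
a UCQ is a disjunction of CQs, and an atomic query (AQ) has the form
$A(x)$. We write $\Dmc,\Omc\models q(\bar a)$ if $q(\bar a)$ holds in all
models of $\Dmc$ and $\Omc$. An \emph{OMQ} $Q=(\Omc,\Sigma,q)$ is evaluated
on databases over the signature $\Sigma$, and $Q(\Dmc)$ consists of the
tuples $\bar a$ of constants from $\Dmc$ with
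$\Dmc,\Omc\models q(\bar a)$. The class of OMQs with ontology in $\Lmc$ and
query in $\Qmc$ is denoted $(\Lmc,\Qmc)$.

\smallskip\noindent
{\bf Complexity.} Let $\tow(0)=1$ and $\tow(n+1)=2^{\tow(n)}$. \Tower{} is
the class of problems decidable in time $\tow(p(n))$ for an elementary
function $p$, and hardness refers to elementary reductions \cite{Schmitz}.
Data complexity refers to a fixed OMQ, and fixed-parameter tractability
(FPT) to the size of the OMQ as the parameter.

\begin{fact}\label{fact:known}
\begin{enumerate}
\item UCQ evaluation is in \TwoExp{} in combined complexity and in \PTime{}
in data complexity under frontier-guarded TGDs \cite{BMRT} and under
Horn-\SHIF-ontologies \cite{EGOS,ORS}.
\item Under \ELIb-ontologies, evaluation is FPT for UCQs of bounded
treewidth and in linear time in data complexity for AQs
\cite[Theorem~1]{HLSW}. For AQs it is \PTime-hard in data complexity, even
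without inverse roles \cite{CDLLR}.
\end{enumerate}
\end{fact}

Results stated for CQs extend to UCQs since, by closure under products, a
database and a Horn theory entail a UCQ only if they entail one of its CQs.
The theorem cited from \cite{HLSW} concerns an approximation from below
that is exact on \ELIb-ontologies.

\section{Approximation from Above}\label{sect:def}

Let $Q=(\Omc,\Sigma,q)$ and let $\Lmc'$ be an ontology language. Following
\cite{HLSW}, $\app_{\Lmc'}(Q,\Dmc)$ is the set of tuples $\bar a$ such that
$\Dmc,\Omc'\models q(\bar a)$ for all $\Lmc'$-ontologies $\Omc'$ with
$\Omc'\models\Omc$. The signature of $\Omc'$ is unrestricted. We write
$\Lmc'=\Horn$ when $\Omc'$ ranges over all Horn theories. Thus
\[
Q(\Dmc)\subseteq\app_{\Horn}(Q,\Dmc)\subseteq\app_{\mathrm{TGD}}(Q,\Dmc)
\subseteq\app_{\ELIb}(Q,\Dmc).
\]
\begin{center}
\fbox{\begin{tabular}{ll}
\multicolumn{2}{l}{\emph{$\Lmc'$-ontology strengthening evaluation in
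$(\Lmc,\Qmc)$}}\\[.5mm]
{\small INPUT}: & $Q\in(\Lmc,\Qmc)$, a database $\Dmc$ for $Q$, a tuple
$\bar a$\\
{\small OUTPUT}: & whether $\bar a\in\app_{\Lmc'}(Q,\Dmc)$
\end{tabular}}
\end{center}

Our first example, a variation of one in the appendix of \cite{HLSW}, shows
that selecting disjuncts is not enough.

\begin{exmp}
Let $\Omc=\{E\sqsubseteq B\sqcup\exists r.\neg A,\ \exists r^-.F\sqsubseteq
A\}$, $q=B(x)$, and $\Dmc=\{E(a),E(b),F(b)\}$. Selecting the disjunct $B$
makes $a$ an answer. So does selecting $\exists r.\neg A$, which makes
$\Dmc$ inconsistent. But we can also replace the first CI with
$E\sqsubseteq\exists r.X$ and $\exists r.(X\sqcap A)\sqsubseteq B$. The
result entails $\Omc$ and does not return $a$.
\end{exmp}

To regain finiteness, we compare strengthenings by their answers instead
of by entailment.

\begin{defn}
Let $\Bmf$ be a finite set of finite Horn theories, and call the symbols
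that occur in $\Bmf$ but not in $\Omc$ \emph{auxiliary}. Then $\Bmf$ is a
\emph{Horn basis} of $\Omc$ if
\begin{itemize}
\item[\rm(B1)] $\Omc'\models\Omc$ for all $\Omc'\in\Bmf$, and
\item[\rm(B2)] for every Horn theory $\Hmc\models\Omc$ there is an
$\Omc'\in\Bmf$ such that $\Dmc,\Omc'\models q(\bar a)$ implies
$\Dmc,\Hmc\models q(\bar a)$, for all databases $\Dmc$ and UCQs $q$ without
auxiliary symbols and all $\bar a$.
\end{itemize}
\end{defn}

\begin{exmp}
The ontology $\Omc=\{\exists r.\top\sqcap\forall r.A\sqsubseteq B_1\sqcup
B_2\}$ has infinitely many weakest \ELIb-strengthenings \cite{HLSW}. Yet
\[
\Omc_i=\{\exists r.\top\sqsubseteq\exists r.X,\
\exists r.(X\sqcap A)\sqsubseteq B_i\},\qquad i\in\{1,2\},
\]
form a Horn basis; the use of a single test successor is as in
\cite{JPWZ}. By closure under products, a Horn theory that entails $\Omc$
entails $\exists r.\top\sqcap\forall r.A\sqsubseteq B_i$ for some $i$. Take
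a model of this CI and add a copy of each element $e$, with the same
concept names and outgoing edges. Make $X$ true exactly at the copies. If
$e$ has an $r$-successor, choose one, outside $A$ if possible, and add
$r$-edges to its copy from $e$ and from the copy of $e$. This gives a model
of $\Omc_i$ that, apart from $X$, maps homomorphically back to the original
one.
\end{exmp}

The following are our main results.

\begin{theorem}\label{thm:basis}
For each of the following pairs $(\Lmc,\Lmc')$, every $\Lmc$-ontology has a
Horn basis that consists of $\Lmc'$-ontologies:
\begin{enumerate}
\item FO and TGDs;
\item GNFO and frontier-guarded TGDs;
\item \SHIF{} and Horn-\SHIF;
\item \ALCI{} and \ELIb.
\end{enumerate}
Here FO and GNFO are without equality, constants, and function symbols. For
an ontology of size $n$, the basis can be computed in time $\tow(p(n))$
with $p$ elementary.
\end{theorem}

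Given an OMQ $Q=(\Omc,\Sigma,q)$, we always choose the auxiliary symbols
outside $\Sigma$ and $q$. If $\Bmf$ is a Horn basis of $\Omc$ in the Horn
language $\Lmc'$, then (B1) and (B2) give
\begin{equation}\label{eq:basis}
\app_{\Horn}(Q,\Dmc)\subseteq\app_{\Lmc'}(Q,\Dmc)\subseteq
\bigcap_{\Omc'\in\Bmf}(\Omc',\Sigma,q)(\Dmc)\subseteq\app_{\Horn}(Q,\Dmc).
\end{equation}

\begin{cor}\label{cor:collapse}
For each pair $(\Lmc,\Lmc')$ in Theorem~\ref{thm:basis} and all
$Q\in(\Lmc,\mathrm{UCQ})$, we have
$\app_{\Lmc'}(Q,\Dmc)=\app_{\Horn}(Q,\Dmc)$.
\end{cor}

\begin{theorem}\label{thm:complexity}
Let $\Lmc\in\{\ALC,\ALCI,\SHIF,\mathrm{GNFO}\}$ and
$\Qmc\in\{\mathrm{AQ},\mathrm{CQ},\mathrm{UCQ}\}$.
\begin{enumerate}
\item Horn-ontology strengthening evaluation in $(\Lmc,\Qmc)$ is
\PTime-complete in data complexity and \Tower-complete in combined
complexity.
\item For $\Lmc\in\{\ALC,\ALCI\}$, the same holds for \ELIb-ontology
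strengthening evaluation. This problem is FPT for UCQs of bounded treewidth
and in linear time in data complexity for AQs.
\end{enumerate}
\end{theorem}

The upper bounds follow from Theorem~\ref{thm:basis}, \eqref{eq:basis}, and
Fact~\ref{fact:known}: compute the basis, which is independent of the data,
and evaluate the query under each member. \PTime-hardness follows from
Fact~\ref{fact:known} because the approximation is exact when $\Omc$ is
Horn. \Tower-hardness is proved in Section~\ref{sect:lower}.

All proofs rest on one construction. For an interpretation $\Imc$, let
$\Imc^*$ be the substructure of the direct power $\Imc^{\mathbb N}$ that
consists of the periodic sequences. This is a concrete form of the Boolean
power of $\Imc$ by the countable atomless Boolean algebra. We identify each
element of $\Imc$ with the corresponding constant sequence. The next lemma
is proved in the appendix, as are the other routine lemmas.

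\begin{lemma}\label{lem:star}
\begin{enumerate}
\item If $\Imc$ and $\Jmc$ are models of a Horn theory, then so are
$\Imc\times\Jmc$ and $\Imc^*$.
\item $\Imc$ is a substructure of $\Imc^*$, and $\Imc\models q(\bar a)$ iff
$\Imc^*\models q(\bar a)$ for all UCQs $q$ and tuples $\bar a$ in $\Imc$.
\item $\Imc^*\times\Jmc^*\cong(\Imc\times\Jmc)^*$.
\item For every tuple $\bar a$ in $\Imc^*$, some isomorphism from $\Imc^*$
to $\Imc^*\times\Imc^*$ maps each $a$ in $\bar a$ to $(a,a)$.
\end{enumerate}
\end{lemma}

Call a class $\Kmf$ \emph{$\Omc$-stable} if it consists of models of $\Omc$
of the form $\Imc^*$ and is closed under binary products up to isomorphism.
By Lemma~\ref{lem:star}, $\{\Imc^*\mid\Imc\models\Hmc\}$ is $\Omc$-stable
for every Horn theory $\Hmc\models\Omc$, and $\{\Imc^*\}$ is $\Omc$-stable
whenever $\Imc^*\models\Omc$.

\section{TGD-Ontology Strengthening Approximation}\label{sect:tgd}

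We prove Points~1 to~3 of Theorem~\ref{thm:basis}. We first describe the
behaviour of each subformula by a value from a finite set. In
interpretations of the form $\Imc^*$, the values belong to a semilattice.
We then write TGDs that maintain a set of candidate values and force the
actual value to be their product.

A \emph{block} with parameters $\bar x$, a non-empty tuple of distinct
variables, is a formula
\begin{equation}\label{eq:block}
\varphi(\bar x)=\exists\bar y\,\bigl(\gamma\wedge\neg\varphi_1(\bar x_1)
\wedge\dots\wedge\neg\varphi_m(\bar x_m)\bigr),\qquad m\geq0.
\end{equation}
Here $\gamma$ is a non-empty conjunction of atoms over $\bar x\bar y$ that
mentions all of $\bar y$, and each $\varphi_i$ is a block with parameters
$\bar x_i\subseteq\bar x\bar y$. A block is \emph{guarded} if each
$\bar x_i$ is contained in an atom of $\gamma$ and each $\varphi_i$ is
guarded. Different occurrences of a subblock count as different subblocks,
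and a block is a subblock of itself.

\begin{lemma}\label{lem:nf}
Every FO-ontology can be converted in elementary time into an equivalent
sentence $\forall x\,\omega(x)$ with $\omega$ a block. For GNFO, $\omega$
can be chosen to be guarded. For \ALCI, it can be chosen so that every
subblock has one parameter and one of the forms
\[
\text{\rm(a) }A(x),\qquad
\text{\rm(b) }\top(x)\wedge\neg\varphi_1(x)\wedge\dots\wedge\neg\varphi_m(x),
\qquad
\text{\rm(c) }\exists y\,(R(x,y)\wedge\neg\psi(y)).
\]
\end{lemma}

Fix $\Omc\equiv\forall x\,\omega(x)$, and let $\varphi$ range over the
subblocks of $\omega$, written as in \eqref{eq:block}. The set $V_\varphi$
of \emph{values} is the power set of
$V_{\varphi_1}\times\dots\times V_{\varphi_m}$. For $m=0$, it consists of
$\emptyset$ and $\{()\}$. Define
\[
\val^\Imc_\varphi(\bar a)=\bigl\{\bigl(\val^\Imc_{\varphi_1}(\bar a_1),
\dots,\val^\Imc_{\varphi_m}(\bar a_m)\bigr)\ \big|\
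\bar b\text{ with }\Imc\models\gamma(\bar a,\bar b)\bigr\},
\]
where $\bar a_i$ is the part of $\bar a\bar b$ that corresponds to
$\bar x_i$. Inductively, a value is \emph{true} if it contains a tuple with
no true component. Clearly $\Imc\models\varphi(\bar a)$ iff
$\val^\Imc_\varphi(\bar a)$ is true.

Values are multiplied by
$vv'=\{\bar u\bar u'\mid\bar u\in v,\ \bar u'\in v'\}$, where tuples are
multiplied componentwise. This product is associative and commutative. The
witnesses for $\gamma$ in $\Imc\times\Jmc$ are the pairs of witnesses in
$\Imc$ and $\Jmc$, so induction gives
\begin{equation}\label{eq:prod}
\val_\varphi^{\Imc\times\Jmc}\bigl((a_1,a_1'),\dots,(a_k,a_k')\bigr)
=\val_\varphi^\Imc(\bar a)\,\val_\varphi^\Jmc(\bar a').
\end{equation}
Let $E_\varphi\subseteq V_\varphi$ consist of the subsets of
$E_{\varphi_1}\times\dots\times E_{\varphi_m}$ that are closed under
products. By induction, $E_\varphi$ is closed under products and $vv=v$ for
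all $v\in E_\varphi$. Hence \emph{the product of a non-empty finite family
in $E_\varphi$ depends only on the set of its members}. By \eqref{eq:prod}
and Lemma~\ref{lem:star}(4), every value $v$ taken in some $\Imc^*$
satisfies $vv=v$. By induction, all such values thus belong to $E_\varphi$.

Call $T\subseteq E_\omega$ \emph{admissible} if it is closed under products
and all its members are true. We define an ontology $\Omc_T$. It uses
auxiliary atoms $X_{\varphi,S}(\bar x)$ for $S\subseteq E_\varphi$, read as
`the value is in $S$'. It also uses $W_{\varphi,f}(\bar x,\bar y)$ for every
\emph{selector} $f$, that is, every partial function on $E_\varphi$ with
$f(v)\in v$. Put $\varphi_0=\varphi$ and $\bar x_0=\bar x$. For a
conjunction $\beta$ and
$M\subseteq E_{\varphi_0}\times\dots\times E_{\varphi_m}$, let
$\cons(\beta,M)$ consist of all TGDs
\[
\beta\wedge\bigwedge_{i=0}^m X_{\varphi_i,S_i}(\bar x_i)\to
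X_{\varphi_j,S}(\bar x_j),
\]
where $S_i\subseteq E_{\varphi_i}$, $0\leq j\leq m$, and $S$ is the
projection of $M\cap(S_0\times\dots\times S_m)$ to component $j$. Now
$\Omc_T$ contains the following, for all $\varphi$:
\begin{itemize}
\item[(T1)] $\top(x)\to X_{\omega,T}(x)$, and
$\gamma\wedge X_{\varphi,S}(\bar x)\to
X_{\varphi_i,E_{\varphi_i}}(\bar x_i)$ for all $S$ and $1\leq i\leq m$;
\item[(T2)] $X_{\varphi,\emptyset}(\bar x)\to\bot$, and
$X_{\varphi,S}(\bar x)\wedge X_{\varphi,S'}(\bar x)\to
X_{\varphi,S''}(\bar x)$ whenever $S\cap S'\subseteq S''$;
\item[(T3)] $\cons(\gamma,\{(v,\bar u)\mid v\in E_\varphi,\ \bar u\in v\})$;
\item[(T4)] for every selector $f$, the TGDs
$X_{\varphi,\mathrm{dom}(f)}(\bar x)\to\exists\bar y\,
W_{\varphi,f}(\bar x,\bar y)$ and $W_{\varphi,f}(\bar x,\bar y)\to\gamma$,
together with $\cons(W_{\varphi,f}(\bar x,\bar y),\mathrm{graph}(f))$.
\end{itemize}

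\begin{lemma}\label{lem:tgdsound}
If $T$ is admissible, then $\Omc_T\models\Omc$.
\end{lemma}

\begin{proof}
Let $\Jmc\models\Omc_T$. Call $\bar a$ \emph{$\varphi$-active} if some
$X_{\varphi,S}(\bar a)$ holds. By (T2), there is then a least such $S$,
denoted $\lambda_\varphi(\bar a)$, and it is non-empty. We show by induction
on $\varphi$ that
\[
\val_\varphi^\Jmc(\bar a)=\textstyle\prod\lambda_\varphi(\bar a)
\quad\text{for all $\varphi$-active $\bar a$.}
\]
This suffices. By (T1), every element $a$ is $\omega$-active with
$\lambda_\omega(a)\subseteq T$, so its value is in $T$ and hence true.

Put $\lambda_0=\lambda_\varphi(\bar a)$. If $\gamma(\bar a,\bar b)$ holds,
then each $\bar a_i$ is $\varphi_i$-active by (T1), and we put
$\lambda_i=\lambda_{\varphi_i}(\bar a_i)$. Suppose that in addition
$\beta(\bar a,\bar b)$ holds and $\cons(\beta,M)\subseteq\Omc_T$. By
minimality of the $\lambda_j$, the set
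$G=M\cap(\lambda_0\times\dots\times\lambda_m)$ projects onto each
$\lambda_j$. Since repetitions do not matter,
\begin{equation}\label{eq:G}
\textstyle\prod G=(\prod\lambda_0,\prod\lambda_1,\dots,\prod\lambda_m).
\end{equation}

For `$\subseteq$', let $\gamma(\bar a,\bar b)$ hold and use (T3). Every
$(v,\bar u)\in G$ has $\bar u\in v$. Multiplying these memberships gives
$(\prod\lambda_1,\dots,\prod\lambda_m)\in\prod\lambda_0$ by \eqref{eq:G}. By
induction, this tuple is the one that $\bar b$ contributes to
$\val^\Jmc_\varphi(\bar a)$.

For `$\supseteq$', let $\bar u\in\prod\lambda_0$. Then
$\bar u=\prod_{v\in\lambda_0}f(v)$ for a selector $f$ with domain
$\lambda_0$. By (T4), there is a $\bar b$ with
$W_{\varphi,f}(\bar a,\bar b)$ and $\gamma(\bar a,\bar b)$. The set $G$ for
$M=\mathrm{graph}(f)$ projects onto $\mathrm{dom}(f)$, so it is all of
$\mathrm{graph}(f)$. Now \eqref{eq:G} gives
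$\bar u=(\prod\lambda_1,\dots,\prod\lambda_m)$, which by induction belongs
to $\val^\Jmc_\varphi(\bar a)$.
\end{proof}

\begin{lemma}\label{lem:tgdcomplete}
For every $\Omc$-stable class $\Kmf$, there is an admissible $T$ such that
every $\Jmc\in\Kmf$ becomes a model of $\Omc_T$ by reinterpreting the
auxiliary symbols.
\end{lemma}

\begin{proof}
Let $T=\{\val^\Jmc_\omega(a)\mid\Jmc\in\Kmf,\ a\in\Delta^\Jmc\}$. Its
members are true and lie in $E_\omega$, and it is closed under products by
\eqref{eq:prod}. In $\Jmc\in\Kmf$, make $X_{\varphi,S}(\bar a)$ true iff
$\val_\varphi^\Jmc(\bar a)\in S$. Make $W_{\varphi,f}(\bar a,\bar b)$ true
iff $\gamma(\bar a,\bar b)$ holds and $f$ maps $\val_\varphi^\Jmc(\bar a)$
to $(\val_{\varphi_i}^\Jmc(\bar a_i))_{1\leq i\leq m}$. Then (T1) and (T2)
hold. The sets $\cons(\beta,M)$ in (T3) and (T4) are satisfied because,
whenever $\beta$ holds, the tuple of actual values lies in $M$. The
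witnesses required by (T4) exist because $f(v)\in v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}, Points 1 to 3]
Let $\Bmf=\{\Omc_T\mid T\text{ admissible}\}$. Lemma~\ref{lem:tgdsound}
gives (B1). For (B2), let $\Hmc\models\Omc$ be a Horn theory and take the
set $T$ that Lemma~\ref{lem:tgdcomplete} provides for
$\{\Imc^*\mid\Imc\models\Hmc\}$. If $\Imc$ is a model of $\Dmc$ and $\Hmc$
with $\Imc\not\models q(\bar a)$, then the reinterpreted $\Imc^*$ is a model
of $\Dmc$ and $\Omc_T$ that falsifies $q(\bar a)$, by
Lemma~\ref{lem:star}(2). Each nesting level of $\omega$ costs a bounded
number of exponentials, which gives the running time.

If $\omega$ is guarded, then the frontier of the second TGD in (T1) is
contained in an atom of $\gamma$. All other TGDs are always
frontier-guarded. This proves Point~2.

For Point~3, let $\Omc\cup\Rmc$ be a \SHIF-ontology, with $\Omc$ the CIs and
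$\Rmc$ the statements about roles. Use the ontologies $\Omc_T\cup\Rmc$, with
auxiliary symbols outside $\Rmc$. The argument above still applies, since
$\Imc^*\models\Hmc$ and $\Hmc\models\Rmc$. For blocks of the forms (a) to
(c), all auxiliary symbols are unary or binary, and each TGD in $\Omc_T$ is
an \ELIb-CI or a role inclusion $W_{\varphi,f}\sqsubseteq R$. No role
acquires a transitive subrole, so $\Omc_T\cup\Rmc$ is a Horn-\SHIF-ontology.
\end{proof}

We also obtain a description of the approximation that does not mention
strengthenings.

\begin{prop}\label{prop:char}
Let $Q=(\Omc,\Sigma,q)\in(\mathrm{FO},\mathrm{UCQ})$. Then
$\bar a\notin\app_{\Horn}(Q,\Dmc)$ iff $\Dmc$ has a model $\Imc$ with
$\Imc\not\models q(\bar a)$ and $\Imc^*\models\Omc$.
\end{prop}

\begin{proof}
`Only if' follows from Lemma~\ref{lem:star}(1). For `if', apply
Lemma~\ref{lem:tgdcomplete} to $\{\Imc^*\}$. The resulting $\Omc_T$ entails
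$\Omc$, and $\Dmc,\Omc_T\not\models q(\bar a)$ by Lemma~\ref{lem:star}(2).
\end{proof}

\section{\ELIb-Ontology Strengthening Approximation}\label{sect:eli}

We now prove Point~4 of Theorem~\ref{thm:basis}. The symbols
$W_{\varphi,f}$ mark the edge along which a selector is to be applied. In
\ELIb{} there are no role inclusions, so edges cannot be marked. Instead, we
refine the candidate values by colours, and let a graph on the colours
record which candidate at a successor belongs to which candidate at its
predecessor. The graph needs the following standard extension property.

\begin{lemma}\label{lem:graph}
For every finite set $T$, one can compute in elementary time a finite
undirected graph $(K,\sim)$ and a surjection $\tau:K\to T$ such that for all
$c\in K$, $t\in T$, and $F\subseteq K\setminus\{c\}$ with $|F|\leq|T|$, some
$c'\in\tau^{-1}(t)$ is adjacent to $c$ and to no member of $F$.
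\end{lemma}

Let $\Omc\equiv\forall x\,\omega(x)$ be an \ALCI-ontology, with subblocks of
the forms (a) to (c). A \emph{type} $t$ assigns a value
$t_\varphi\in E_\varphi$ to each subblock $\varphi$, such that
$t_\varphi=\{(t_{\varphi_1},\dots,t_{\varphi_m})\}$ if $\varphi$ has form
(b). Types are closed under componentwise products. In any $\Imc^*$, the
values of an element $e$ form a type $\tp(e)$. A set $T$ of types is
\emph{admissible} if it is closed under products and $t_\omega$ is true for
all $t\in T$.

Given such a $T$, take $(K,\sim)$ and $\tau$ from Lemma~\ref{lem:graph}. For
$\varphi=\exists y\,(R(x,y)\wedge\neg\psi(y))$, we regard the values of
$\varphi$ as subsets of $E_\psi$, and write $c\to_\varphi c'$ if $c\sim c'$
and $\tau(c')_\psi\in\tau(c)_\varphi$. The ontology $\Omc'_T$ uses auxiliary
concept names $X_S$ for $S\subseteq K$ and contains the following CIs, where
in (E3) and (E4), $\varphi$ ranges over the subblocks of form (c):
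\begin{itemize}
\item[(E1)] $\top\sqsubseteq X_K$, $X_\emptyset\sqsubseteq\bot$, and
$X_S\sqcap X_{S'}\sqsubseteq X_{S''}$ whenever $S\cap S'\subseteq S''$;
\item[(E2)] $A\sqsubseteq X_S$ and $X_S\sqsubseteq A$, for each subblock
$\varphi=A(x)$ and $S=\{c\mid\tau(c)_\varphi\text{ is true}\}$;
\item[(E3)] $\exists R.X_S\sqsubseteq
X_{\{c\,\mid\,\exists c'\in S:\ c\to_\varphi c'\}}$ and
$\exists R^-.X_S\sqsubseteq
X_{\{c'\,\mid\,\exists c\in S:\ c\to_\varphi c'\}}$, for all $S$;
\item[(E4)] $X_S\sqsubseteq\exists R.X_{S'}$, whenever there are values
$u_t\in t_\varphi$ for $t\in\tau(S)$ such that for all $c\in S$ and all
$t'\in T$ with $t'_\psi=u_{\tau(c)}$, the colour $c$ has a neighbour in
$S'\cap\tau^{-1}(t')$.
\end{itemize}

\begin{lemma}\label{lem:elisound}
If $T$ is admissible, then $\Omc'_T\models\Omc$.
\end{lemma}

\begin{proof}
Let $\Jmc\models\Omc'_T$. By (E1), each element $e$ has a least set
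$\lambda(e)$ with $e\in X_{\lambda(e)}^\Jmc$, and this set is non-empty. Put
$t(e)=\prod_{c\in\lambda(e)}\tau(c)\in T$. It suffices to show
$\val_\varphi^\Jmc(e)=t(e)_\varphi$, by induction on $\varphi$. For form
(a), (E2) says that $e\in A^\Jmc$ iff all factors of $t(e)_\varphi$ are
true, that is, iff $t(e)_\varphi$ is true. For form (b), use the induction
hypothesis and the fact that $t(e)$ is a type. So let
$\varphi=\exists y\,(R(x,y)\wedge\neg\psi(y))$.

For `$\subseteq$', let $e'$ be an $R$-successor of $e$. By (E3), the
restriction of $\to_\varphi$ to $\lambda(e)\times\lambda(e')$ projects onto
both $\lambda(e)$ and $\lambda(e')$. Multiplying the memberships
$\tau(c')_\psi\in\tau(c)_\varphi$ over all its pairs gives
$t(e')_\psi\in t(e)_\varphi$. By induction,
$t(e')_\psi=\val^\Jmc_\psi(e')$.

For `$\supseteq$', let $u\in t(e)_\varphi$ and $L=\tau(\lambda(e))$. Then
$u=\prod_{t\in L}u_t$ with $u_t\in t_\varphi$. For each $t\in L$ choose
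$c_t\in\lambda(e)$ with $\tau(c_t)=t$. Let $S'$ be the set of all $c'\in K$
such that
\[
\tau(c')_\psi\in\{u_t\mid t\in L\},\quad\text{and}\quad
\tau(c')_\psi=u_t\text{ for all $t\in L$ with }c_t\sim c'.
\]
Let $c\in\lambda(e)$ and $t'\in T$ with $t'_\psi=u_{\tau(c)}$.
Lemma~\ref{lem:graph}, applied to $F=\{c_t\mid t\in L\}\setminus\{c\}$,
gives a neighbour $c'\in\tau^{-1}(t')$ of $c$. If $c_t\sim c'$, then
$c_t=c$ and so $t=\tau(c)$. Hence $c'\in S'$. This shows that
$X_{\lambda(e)}\sqsubseteq\exists R.X_{S'}$ belongs to (E4), so $e$ has an
$R$-successor $e'$ with $\lambda(e')\subseteq S'$. By (E3), each $c_t$ has a
neighbour $c'\in\lambda(e')$, and $\tau(c')_\psi=u_t$ by the choice of $S'$.
Therefore $\{\tau(c')_\psi\mid c'\in\lambda(e')\}=\{u_t\mid t\in L\}$, and
by induction $\val^\Jmc_\psi(e')=t(e')_\psi=u$.
\end{proof}

\begin{lemma}\label{lem:elicomplete}
Let $T$ be admissible and contain all types of elements of $\Imc^*$. Then
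$\Omc'_T$ has a model $\Jmc$ such that, disregarding auxiliary symbols,
$\Imc^*$ is a substructure of $\Jmc$ and some homomorphism from $\Jmc$ to
$\Imc^*$ is the identity on $\Imc^*$.
\end{lemma}

\begin{proof}
The elements of $\Jmc$ are the pairs $(e,Z)$ with $e\in\Delta^{\Imc^*}$ and
$\emptyset\neq Z\subseteq\tau^{-1}(\tp(e))$. Call $Z$ and $Z'$ \emph{linked}
if every colour in either set has a neighbour in the other. Put $(e,Z)$ into
$X_S^\Jmc$ iff $Z\subseteq S$. For a role name $r$, put $((e,Z),(e',Z'))$
into $r^\Jmc$ iff $(e,e')\in r^{\Imc^*}$ and $Z,Z'$ are linked. Every other
symbol holds of a tuple iff it holds of its first components in $\Imc^*$.

Clearly (E1) and (E2) hold. If $(e',Z')$ is an $R$-successor of $(e,Z)$,
then $\tp(e')_\psi\in\tp(e)_\varphi$. So $c\to_\varphi c'$ for all adjacent
$c\in Z$ and $c'\in Z'$, which gives (E3) because $Z$ and $Z'$ are linked.
For (E4), let $Z\subseteq S$. Since $u_{\tp(e)}\in\tp(e)_\varphi$, there is
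an $R$-successor $e'$ of $e$ with $\tp(e')_\psi=u_{\tp(e)}$. Choose for each
$c\in Z$ a neighbour in $S'\cap\tau^{-1}(\tp(e'))$, and let $Z'$ be the set
of chosen colours. Then $(e',Z')$ is an $R$-successor of $(e,Z)$ in
$X_{S'}^\Jmc$.

By Lemma~\ref{lem:graph}, any two fibres of $\tau$, equal or not, are
linked. So $e\mapsto(e,\tau^{-1}(\tp(e)))$ is an embedding, along which we
identify $\Imc^*$ with its image. The projection $(e,Z)\mapsto e$ is the
required homomorphism.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:basis}, Point 4]
Take all $\Omc'_T$ with $T$ admissible. Lemma~\ref{lem:elisound} gives (B1).
For a Horn theory $\Hmc\models\Omc$, let $T$ be the set of types of elements
of the interpretations $\Imc^*$ with $\Imc\models\Hmc$. These
interpretations form an $\Omc$-stable class, so $T$ is admissible by
\eqref{eq:prod}. Lemmas~\ref{lem:star}(2) and~\ref{lem:elicomplete} turn
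every model of $\Dmc$ and $\Hmc$ that falsifies $q(\bar a)$ into a model of
$\Dmc$ and $\Omc'_T$ that does so too. This is (B2). The basis is computable
in time elementary in the size of $\omega$ and of the sets $E_\varphi$.
\end{proof}

\section{A Non-Elementary Lower Bound}\label{sect:lower}

The main result of this section completes the proof of
Theorem~\ref{thm:complexity}.

\begin{theorem}\label{thm:lower}
Horn-ontology strengthening evaluation in $(\ALC,\mathrm{AQ})$ is
\Tower-hard, even for the database $\{A(a)\}$ and ontologies
$\{A\sqsubseteq C\}$ with a single role name.
\end{theorem}

We first replace $\Imc^*$ with a simpler interpretation. The domain of
$\Pmc(\Imc)$ consists of the finite non-empty subsets of $\Delta^\Imc$. A
set satisfies a concept name iff all its members do. A set $S'$ is an
$r$-successor of $S$ iff each member of $S$ has an $r$-successor in $S'$ and
each member of $S'$ has an $r$-predecessor in $S$.

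\begin{lemma}\label{lem:power}
For every \ALC-ontology $\Omc$, $\Imc^*\models\Omc$ iff
$\Pmc(\Imc)\models\Omc$. Moreover, in $\Pmc(\Imc)$:
\begin{itemize}
\item[\rm(P1)] $S\cup S'$ satisfies a concept name iff both $S$ and $S'$ do;
\item[\rm(P2)] the $r$-successors of $S\cup S'$ are exactly the unions of an
$r$-successor of $S$ and an $r$-successor of $S'$.
\end{itemize}
\end{lemma}

\noindent
{\bf The Source Problem.} Let $U_0=\{\emptyset\}$ and let $U_{k+1}$ be the
power set of $U_k$, so that $|U_k|=\tow(k)$. A \emph{typed sentence} has the
form $\vartheta=\mathsf{Q}_1x_1\cdots\mathsf{Q}_mx_m\,\chi$. Each variable
has a \emph{level} $k$, given in unary, and ranges over $U_k$. The formula
$\chi$ is a Boolean combination of atoms $x_i\in x_j$, where the level of
$x_j$ exceeds that of $x_i$ by one. Deciding the truth of typed sentences is
\Tower-hard. This goes back to Meyer \cite{Meyer}, see also \cite{Mairson},
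and we recall the argument in the appendix.

\smallskip\noindent
{\bf The Reduction.} Let the levels in $\vartheta$ be at most $n$. We want to
enforce a tree in which each $r$-step assigns a value to one variable and
all values are available. The difficulty is to force non-elementarily many
successors. Suppose that all elements of $U_k$ are available. We then
require nodes that represent the sets $U_k\setminus\{u\}$. Unions of these
nodes represent intersections of the sets, and thus all of $U_{k+1}$. Such a
node can serve as a probe. Its union with another node $w$ must have a
successor that copies the represented set, and by (P2) this forces a
corresponding successor of $w$ itself.

Add variables $y_k$, $z_k$, and $b_k$ of level $k$, and arrange all
variables in the order
\[
y_0,\,z_1,\,y_1,\,z_2,\,\dots,\,y_{n-1},\,z_n,\ x_1,\dots,x_m,\
b_n,\dots,b_0.
\]
Let $\delta(v)\geq1$ be the position of $v$, and put $d_k=\delta(b_k)$. The
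variables other than the $z_k$ are the \emph{main} variables. For each $v$ of
level $k+1$ we use concept names $P_v$ and $N_v$. At depth $d_k$, they are
meant to say $b_k\in v$ and $b_k\notin v$. Write $\Box^i$ and $\Diamond^i$
for $i$ nested restrictions $\forall r$ and $\exists r$, and let
$\langle v\rangle C=\Box^{\delta(v)-1}\exists r.C$. For $v$ of level $0$, let
$\Det(v)=\Eq(v)=\top$. For $v$ of level $k+1$, let
\begin{align*}
[v]C&=\Box^{d_k-\delta(v)}(\Det(b_k)\to C),\\
\Det(v)&=[v](P_v\sqcup N_v),\\
\Eq(v)&=[b_{k+1}]\bigl((P_v\sqcap P_{b_{k+1}})\sqcup
(N_v\sqcap N_{b_{k+1}})\bigr).
\end{align*}
Let $C_0$ be the conjunction of the following concepts, for $0\leq k<n$ and
$z=z_{k+1}$:
\begin{itemize}
\item[(C1)] $\langle v\rangle\top$ for all $v$, and
$\Box^{d_k}\neg(P_v\sqcap N_v)$ for all $v$ of level $k+1$;
\item[(C2)] $\langle z\rangle\Box^{d_k-\delta(z)}P_z$;
\item[(C3)] $\langle z\rangle[z](P_z\leftrightarrow\neg\Eq(y_k))$;
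\item[(C4)] $\langle v\rangle[v]\bigl((P_z\sqcap P_v)\sqcup
(\neg P_z\sqcap N_v)\bigr)$ for all main $v$ of level $k+1$.
\end{itemize}
Obtain $F_{m+1}$ from $\chi$ by replacing each atom $x_i\in x_j$, with $x_i$
of level $k$, by $\Diamond^{d_k-2n-m}(\Eq(x_i)\sqcap P_{x_j})$. Let $F_i$ be
$\exists r.(\Det(x_i)\sqcap F_{i+1})$ if $\mathsf{Q}_i=\exists$, and
$\forall r.(\Det(x_i)\to F_{i+1})$ otherwise. Finally,
\[
C_\vartheta=C_0\sqcap\Diamond^{2n}\bigl(\Box^{d_0-2n}P_{z_1}\sqcap\dots
\sqcap\Box^{d_{n-1}-2n}P_{z_n}\sqcap F_1\bigr).
\]
This concept is computable in polynomial time.

\begin{lemma}\label{lem:intended}
There are $\Imc_0$ and $a\in\Delta^{\Imc_0}$ such that $\{a\}$ satisfies
$C_0$ in $\Pmc(\Imc_0)$.
\end{lemma}

\begin{proof}
The elements of $\Imc_0$ are the assignments of values of the right levels
to initial segments of the variable order. The role $r$ extends an
assignment by one variable, and $a$ is the empty assignment. For $v$ of
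level $k+1$, an assignment $\sigma$ of length $d_k$ satisfies $P_v$ iff
$\sigma(b_k)\in\sigma(v)$, and $N_v$ iff $\sigma(b_k)\notin\sigma(v)$.

The sets reachable from $\{a\}$ in $i$ steps consist of assignments of
length $i$. Moving to a successor does not change the set of values taken by
any variable that is already assigned. A set $S$ at depth $d_k$ has two
properties.
\begin{itemize}
\item[(i)] $S$ satisfies $\Det(b_k)$ iff $b_k$ is constant on $S$.
\item[(ii)] If $k<n$ and $b_k$ has the constant value $u$ on $S$, then $S$
satisfies $\Eq(y_k)$ iff $y_k$ has the constant value $u$ on $S$.
\end{itemize}
Both are trivial for $k=0$. For $k>0$, by induction, the successors of $S$
that satisfy $\Det(b_{k-1})$ arise by extending all of $S$ with a single
$u'\in U_{k-1}$. Such a successor satisfies $P_v$ iff $u'$ lies in all values
of $v$ on $S$, and $N_v$ iff it lies in none. This gives (i) and (ii).

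Now (C1) is clear. For each of the other conjuncts, we obtain the required
successor by extending all members of the current set with the same value.
For (C2), take $U_k$. For (C3), take $U_k\setminus\{u\}$ if $y_k$ has the
constant value $u$, and $U_k$ if $y_k$ is not constant. For (C4), take the
intersection of all values of $z$ on the current set. By (i) and (ii), these
successors are as required.
\end{proof}

\noindent
{\bf Arbitrary Models.} Now let $o$ satisfy $C_0$ in any $\Pmc(\Imc)$. A
\emph{node of depth $i$} is a set reachable from $o$ in exactly $i$ steps,
considered together with $i$. Children and descendants are defined
accordingly, each node being its own descendant. By (P2), the descendants of
$w\cup w'$ at a given depth are exactly the unions of a descendant of $w$ and
a descendant of $w'$ at that depth. Since $w\cup w=w$, the descendants of any
node $w$ at a given depth are closed under union.

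We define by induction on the level what it means that a node \emph{fixes} a
main variable $v$ to a value. A node of depth $d_k$ has \emph{address} $u$ if
it fixes $b_k$ to $u$.
\begin{itemize}
\item Every node fixes every variable of level $0$ to $\emptyset$.
\item For $v$ of level $k+1$ and $c\in U_{k+1}$, a node of depth less than
$d_k$ fixes $v$ to $c$ if each of its descendants of depth $d_k$ with an
address $u$ satisfies $P_v$ when $u\in c$, and $N_v$ when $u\notin c$.
\end{itemize}
Fixing is inherited by the descendants for which it is defined. A node is
\emph{$k$-neutral} if for all $j<k$, all its descendants of depth $d_j$
satisfy $P_{z_{j+1}}$. This property is inherited by descendants and
preserved under union. The root is $0$-neutral, so by (C1) and (C2) there is
a $k$-neutral node of depth $2k$ for each $k\leq n$.

\begin{lemma}\label{lem:key}
Let $k\leq n$, let $v$ be a main variable of level $k$, and let $c\in U_k$.
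The following hold for $k$-neutral nodes.
\begin{enumerate}
\item A node of depth $\delta(v)$ fixes $v$ to at most one value, and it
fixes $v$ to some value iff it satisfies $\Det(v)$.
\item For $w,w'$ of depth $\delta(v)$, the node $w\cup w'$ fixes $v$ to $c$
iff both $w$ and $w'$ do.
\item A node of depth $d_k$ that fixes $v$ to $c$ satisfies $\Eq(v)$ iff it
has address $c$.
\item Every node of depth $\delta(v)-1$ has a child that fixes $v$ to $c$.
\end{enumerate}
\end{lemma}

\begin{proof}
For $k=0$, Points~1 to~3 are trivial and Point~4 follows from (C1). Assume
the lemma for $k<n$. Let $v$ have level $k+1$, and let $c\in U_{k+1}$. A
\emph{cell} is a $k$-neutral node of depth $d_k$ that satisfies $\Det(b_k)$.
The induction hypothesis for $b_k$, together with (C1), says the following.
\begin{itemize}
\item[($\alpha$)] A $k$-neutral node of depth $d_k$ has an address iff it is
a cell, and the address is unique.
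\item[($\beta$)] A union of two $k$-neutral nodes of depth $d_k$ has address
$u$ iff both have address $u$.
\item[($\gamma$)] Below every $k$-neutral node of depth less than $d_k$,
there are cells with all addresses in $U_k$.
\end{itemize}
We prove Points~1 to~3 for level $k+1$ under the weaker assumption that the
nodes are $k$-neutral. This is needed for Point~4.

\emph{Point 1.} Uniqueness follows from ($\gamma$), since by (C1) no cell
satisfies both $P_v$ and $N_v$. If $w$ fixes $v$, then it satisfies
$\Det(v)$ by ($\alpha$). Conversely, let $w$ satisfy $\Det(v)$. Each cell
below $w$ then satisfies exactly one of $P_v$ and $N_v$. If two such cells
with the same address disagreed, their union would be a cell below $w$ by
($\beta$), and it would satisfy neither name by (P1). So $w$ fixes $v$ to the
set of addresses of its cells that satisfy $P_v$.

\emph{Point 2.} Let $w$ and $w'$ fix $v$ to $c$. By ($\beta$), a cell with
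address $u$ below $w\cup w'$ is the union of cells with address $u$ below $w$
and below $w'$. Both satisfy $P_v$ if $u\in c$ and $N_v$ otherwise, and so
does their union. Conversely, let $w\cup w'$ fix $v$ to $c$, and let $e$ be a
cell with address $u$ below $w$. By ($\gamma$), there is a cell $e'$ with
address $u$ below $w'$. Then $e\cup e'$ is a cell with address $u$ below
$w\cup w'$. It satisfies $P_v$ if $u\in c$ and $N_v$ otherwise, and by (P1)
so does $e$. The case of $w'$ is symmetric.

\emph{Point 3.} Let $w$ have depth $d_{k+1}$ and fix $v$ to $c$. By (C1), a
cell below $w$ satisfies $P_v$ iff its address is in $c$, and $N_v$ iff it is
not. So $\Eq(v)$ says at $w$ that the former cells satisfy $P_{b_{k+1}}$ and
the latter satisfy $N_{b_{k+1}}$. This means that $w$ has address $c$.

\emph{Point 4.} Let $z=z_{k+1}$. A $k$-neutral node of depth less than $d_k$
\emph{displays} $c'\subseteq U_k$ if the cells below it that satisfy $P_z$
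are exactly those with an address in $c'$. If two nodes of the same depth
display $c'$ and $c''$, then their union displays $c'\cap c''$, by ($\beta$)
and (P1).

Take a $k$-neutral node of depth $2k=\delta(y_k)-1$. By Point~4 for level
$k$, it has for each $u\in U_k$ a child $w_u$ that fixes $y_k$ to $u$. By
Point~3 for level $k$, a cell below $w_u$ satisfies $\Eq(y_k)$ iff its
address is $u$. So by (C3), some child of $w_u$ displays
$U_k\setminus\{u\}$. By (C2), some child displays $U_k$. Taking a union of
such children, we obtain a node of depth $\delta(z)$ that displays $c$. Since
$\delta(z)<\delta(v)$, it has by (C1) a descendant $p$ of depth
$\delta(v)-1$, which also displays $c$.

Now let $w$ be any $(k+1)$-neutral node of depth $\delta(v)-1$. It displays
$U_k$, so $w\cup p$ displays $c$. By (C4), some child of $w\cup p$ fixes $v$
to $c$. By (P2), this child is $w'\cup p'$ for children $w'$ of $w$ and $p'$
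of $p$. Both are $k$-neutral, so by Point~2 the node $w'$ fixes $v$ to $c$.
\end{proof}

\begin{lemma}\label{lem:eval}
If $o$ satisfies $C_0$ in $\Pmc(\Imc)$, then $o$ satisfies $C_\vartheta$ iff
$\vartheta$ is true.
\end{lemma}

\begin{proof}
We claim that an $n$-neutral node of depth $2n+i$ that fixes
$x_1,\dots,x_i$ to $c_1,\dots,c_i$ satisfies $F_{i+1}$ iff
$\mathsf{Q}_{i+1}x_{i+1}\cdots\mathsf{Q}_mx_m\,\chi$ is true under these
values. For $i=m$, consider an atom $x_h\in x_j$ with $x_h$ of level $k$. By
Points~3 and~4 of Lemma~\ref{lem:key}, the descendants of depth $d_k$ that
satisfy $\Eq(x_h)$ are those with address $c_h$, and there is at least one.
They satisfy $P_{x_j}$ iff $c_h\in c_j$. For $i<m$, Points~1 and~4 show that
the children that satisfy $\Det(x_{i+1})$ are those that fix $x_{i+1}$, and
that all values occur. So the claim follows by downward induction.

The second conjunct of $C_\vartheta$ says that some $n$-neutral node of depth
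$2n$ satisfies $F_1$. There are $n$-neutral nodes of this depth, and by the
claim each of them satisfies $F_1$ iff $\vartheta$ is true.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $Q=(\{A\sqsubseteq C_\vartheta\},\{A\},B(x))$ and $\Dmc=\{A(a)\}$, with
$A$ and $B$ fresh. If $a\notin\app_{\Horn}(Q,\Dmc)$, then by
Proposition~\ref{prop:char} and Lemma~\ref{lem:power}, $\{a\}$ satisfies
$C_\vartheta$ in some $\Pmc(\Imc)$. So $\vartheta$ is true by
Lemma~\ref{lem:eval}. Conversely, let $\vartheta$ be true. Take $\Imc_0$ from
Lemma~\ref{lem:intended} and put $A^{\Imc_0}=\{a\}$ and
$B^{\Imc_0}=\emptyset$. Only $\{a\}$ satisfies $A$ in $\Pmc(\Imc_0)$, and it
satisfies $C_\vartheta$ by Lemma~\ref{lem:eval}. Thus
$a\notin\app_{\Horn}(Q,\Dmc)$ by Lemma~\ref{lem:power} and
Proposition~\ref{prop:char}. It remains to note that \Tower{} is closed under
complement.
\end{proof}

In view of the \TwoExp{} bound for \ELIUb{} in \cite{HLSW}, no normalization
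from \ALC{} into \ELIUb{} that runs in elementary time can preserve the
approximation. The construction also bounds the size of individual
strengthenings.

\begin{cor}
For $n\geq2$, there is an \ALC-ontology $\Omc_n$ of size polynomial in $n$
such that some \ELIb-ontology entails $\Omc_n$ and is consistent with
$\{A(a)\}$, but every such ontology has size at least $\tow(n-2)$.
\end{cor}

\begin{proof}
Let $\Omc_n=\{A\sqsubseteq C_0\}$, with $m=0$. Existence follows from
Lemmas~\ref{lem:intended} and~\ref{lem:power}, Proposition~\ref{prop:char},
and Corollary~\ref{cor:collapse}. If such an ontology has size $s$, then by
filtration it has a model $\Imc$ with $A^\Imc\neq\emptyset$ and at most $2^s$
elements. By Lemmas~\ref{lem:star} and~\ref{lem:power},
$\Pmc(\Imc)\models\Omc_n$. By Lemma~\ref{lem:key}, it contains $|U_n|$
distinct nodes of depth $d_n$. Hence $2^{2^s}\geq\tow(n)$.
\end{proof}

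\section{Conclusion}

\begin{table}[ht]
\centering
\begin{tabular}{|l|l|c|c|}
\hline
Ontology & Horn basis in & Data complexity & Combined complexity\\
\hline\hline
\ALC, \ALCI & \ELIb & \PTime & \Tower\\
\SHIF & Horn-\SHIF & \PTime & \Tower\\
GNFO & frontier-guarded TGDs & \PTime & \Tower\\
\hline
\end{tabular}
\caption{Horn-ontology strengthening evaluation for AQs, CQs, and UCQs. All
complexities are completeness results, and GNFO is relational and
equality-free.}
\label{tab:results}
\end{table}

For the languages in Table~\ref{tab:results}, the tightest upper bound that
Horn strengthenings can provide is attained by finitely many tractable
ontologies, which can be computed before any query or data is seen. The
price is a non-elementary compilation step. Our constructions depend on
auxiliary symbols, and we have not treated the variant in which these are
forbidden. They also do not cover number restrictions. Finally, any subset of
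a Horn basis still gives an approximation from above, and it would be useful
to know how to find small subsets that are tight on realistic ontologies.

\begin{thebibliography}{99}
\small
\bibitem{BMRT} J.-F. Baget, M.-L. Mugnier, S. Rudolph, and M. Thomazo.
Walking the complexity lines for generalized guarded existential rules. In
\emph{IJCAI}, 2011.
\bibitem{BCS} V. B\'ar\'any, B. ten Cate, and L. Segoufin. Guarded negation.
\emph{J. ACM} 62(3), 2015.
\bibitem{CDLLR} D. Calvanese, G. De Giacomo, D. Lembo, M. Lenzerini, and
R. Rosati. Data complexity of query answering in description logics.
\emph{Artif. Intell.} 195, 2013.
\bibitem{delVal} A. del Val. Approximate knowledge compilation: The first
order case. In \emph{AAAI}, 1996.
\bibitem{EGOS} T. Eiter, G. Gottlob, M. Ortiz, and M. \v{S}imkus. Query
answering in the description logic Horn-$\mathcal{SHIQ}$. In \emph{JELIA},
2008.
\bibitem{FederVardi} T. Feder and M. Y. Vardi. The computational structure of
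monotone monadic SNP and constraint satisfaction. \emph{SIAM J. Comput.}
28(1), 1998.
\bibitem{FV} S. Feferman and R. L. Vaught. The first order properties of
products of algebraic systems. \emph{Fund. Math.} 47, 1959.
\bibitem{Galvin} F. Galvin. Horn sentences. \emph{Ann. Math. Logic} 1(4),
1970.
\bibitem{HLMW} A. Haga, C. Lutz, J. Marti, and F. Wolter. A journey into
ontology approximation: From non-Horn to Horn. In \emph{IJCAI}, 2020.
\bibitem{HLSW} A. Haga, C. Lutz, L. Sabellek, and F. Wolter. How to
approximate ontology-mediated queries. In \emph{KR}, 2021. Full version on
arXiv.
\bibitem{JPWZ} J. C. Jung, F. Papacchini, F. Wolter, and M. Zakharyaschev.
Model comparison games for Horn description logics. In \emph{LICS}, 2019.
\bibitem{KCG} M. Kaminski and B. Cuenca Grau. Polynomial Horn rewritings for
description logics ontologies. In \emph{DL}, 2015.
\bibitem{Lueck} M. L\"uck. Canonical models and the complexity of modal team
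logic. \emph{Log. Methods Comput. Sci.} 15(2), 2019.
\bibitem{Mairson} H. G. Mairson. A simple proof of a theorem of Statman.
\emph{Theor. Comput. Sci.} 103(2), 1992.
\bibitem{Meyer} A. R. Meyer. The inherent computational complexity of theories
of ordered sets. In \emph{Proc. ICM}, 1974.
\bibitem{ORS} M. Ortiz, S. Rudolph, and M. \v{S}imkus. Query answering in the
Horn fragments of the description logics $\mathcal{SHOIQ}$ and
$\mathcal{SROIQ}$. In \emph{IJCAI}, 2011.
\bibitem{Schaerf} A. Schaerf. On the complexity of the instance checking
problem in concept languages with existential quantification. \emph{J. Intell.
Inf. Syst.} 2(3), 1993.
\bibitem{Schmitz} S. Schmitz. Complexity hierarchies beyond elementary.
\emph{ACM Trans. Comput. Theory} 8(1), 2016.
\bibitem{SK} B. Selman and H. Kautz. Knowledge compilation and theory
approximation. \emph{J. ACM} 43(2), 1996.
\bibitem{Pagoda} Y. Zhou, B. Cuenca Grau, Y. Nenov, M. Kaminski, and
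I. Horrocks. PAGOdA: Pay-as-you-go ontology query answering using a Datalog
reasoner. \emph{J. Artif. Intell. Res.} 54, 2015.
\end{thebibliography}

\appendix

\section{Proofs for Section~\ref{sect:def}}

\begin{proof}[Proof of Lemma~\ref{lem:star}]
(1) Skolemization turns a Horn theory into a universal Horn theory, and
these are preserved under products and substructures. Expand $\Imc$ and
$\Jmc$ by Skolem functions. Finitely many periodic sequences have a common
period, so the periodic sequences form a substructure of the direct power of
the expansion of $\Imc$.

(2) The constant sequences form a copy of $\Imc$, and $g\mapsto g(0)$ is a
homomorphism onto it that fixes it pointwise.

(3) A sequence of pairs is periodic iff both component sequences are.

(4) Let $p$ be a common period of the members of $\bar a$. Map $g$ to
$(g_0,g_1)$, where $g_j(ip+k)=g((2i+j)p+k)$ for $i\geq0$ and $0\leq k<p$. This
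map only rearranges coordinates, and $g$ is periodic iff $g_0$ and $g_1$ are.
So it is an isomorphism. If $g$ has period $p$, then $g_0=g_1=g$.
\end{proof}

\section{Proofs for Section~\ref{sect:tgd}}

\begin{proof}[Proof of Lemma~\ref{lem:nf}]
We translate a formula $\psi$ into a block $\widehat\psi$, for any non-empty
parameter tuple $\bar x$ that contains the free variables of $\psi$. Let $x$
be in $\bar x$, and rename bound variables apart. Atoms are blocks. Translate
\begin{itemize}
\item $\neg\psi$ as $\top(x)\wedge\neg\widehat\psi(\bar x)$,
\item $\psi\wedge\psi'$ as
$\top(x)\wedge\neg\widehat{\neg\psi}(\bar x)\wedge
\neg\widehat{\neg\psi'}(\bar x)$, and
\item $\exists y\,\psi$ as
$\exists y\,(\top(y)\wedge\neg\widehat{\neg\psi}(\bar xy))$.
\end{itemize}
Let $\omega$ be the translation of $\bigwedge\Omc$ with a dummy parameter
$x$. An \ALCI-ontology is equivalent to one CI $\top\sqsubseteq C$. We
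translate $C$ in the same way, except that $\exists R.D$ becomes
$\exists y\,(R(x,y)\wedge\neg\widehat{\neg D}(y))$.

For GNFO, we use the normal form idea of \cite{BCS} and translate each
formula into a disjunction of guarded blocks. Atoms and disjunctions are
immediate. For a conjunction, distribute and merge pairs of blocks. For
$\exists y$, move $y$ from the parameters to the quantified variables in each
disjunct, and add $\top(y)$. For $\alpha\wedge\neg\psi$, translate $\psi$ into
$\bigvee_i\varphi_i$ with the variables of $\alpha$ as parameters, and take
$\alpha\wedge\bigwedge_i\neg\varphi_i$. If $\bigwedge\Omc$ yields
$\bigvee_i\varphi_i(x)$, let
$\omega=\top(x)\wedge\neg(\top(x)\wedge\bigwedge_i\neg\varphi_i(x))$. All
translations take elementary time.
\end{proof}

\section{Proofs for Section~\ref{sect:eli}}

\begin{proof}[Proof of Lemma~\ref{lem:graph}]
For $T=\emptyset$, take $K=\emptyset$. Otherwise let $s=|T|$ and
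$K=T\times\{1,\dots,\ell\}$, and let $\tau$ be the projection. Include each
edge independently with probability $1/2$. For fixed $c,t,F$, there are at
least $\ell-s-1$ candidates $c'\in\tau^{-1}(t)$ outside $F\cup\{c\}$. They
succeed independently, each with probability at least $2^{-s-1}$. So the
property fails with probability at most
\[
(s\ell+1)^{s+2}\exp\bigl(-(\ell-s-1)2^{-s-1}\bigr),
\]
which is less than $1$ for some $\ell\in2^{O(s)}$. A suitable graph can be
found by exhaustive search.
\end{proof}

\section{Proofs for Section~\ref{sect:lower}}

\begin{proof}[Proof of Lemma~\ref{lem:power}]
For the first claim, we show that the map that sends a periodic sequence to
its range is a bisimulation from $\Imc^*$ onto $\Pmc(\Imc)$. It is surjective,
it preserves and reflects concept names, and it maps $r$-edges to $r$-edges.
Let $g$ have period $p$, and let $S'$ be an $r$-successor of its range. For
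$k<p$, list the $r$-successors of $g(k)$ in $S'$ as
$e_{k,0},\dots,e_{k,n_k-1}$, where $n_k\geq1$. Put
$g'(ip+k)=e_{k,\,i\bmod n_k}$. Then $g'$ is a periodic $r$-successor of $g$.
Its range is $S'$, since every member of $S'$ has an $r$-predecessor in the
range of $g$.

(P1) is immediate, and so is the fact that unions of successors of $S$ and
$S'$ are successors of $S\cup S'$. Conversely, let $S''$ be a successor of
$S\cup S'$. The members of $S''$ with a predecessor in $S$ form a successor of
$S$, likewise for $S'$, and the union of these two sets is $S''$.
\end{proof}

\noindent
{\bf Hardness of Typed Sentences.} Let a Turing machine run in time
$\tow(p(|w|))$ on input $w$, with $p$ elementary, and put $n=p(|w|)+|w|+1$.
Acceptance of $w$ is expressed by a second-order sentence over the pure set
$U_n$, of size polynomial in $|w|$. The sentence asserts that there are a
linear order and binary relations that encode an accepting computation table.
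Using Kuratowski pairs, binary relations on $U_n$ are members of $U_{n+3}$.
Equality of $x$ and $x'$ of level $k$ is expressed by
$\forall y\,(x\in y\leftrightarrow x'\in y)$ with $y$ of level $k+1$, and so
pairing is definable as well. After conversion to prenex form, we obtain in
elementary time a typed sentence that is true iff $w$ is accepted.

\end{document}
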